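# Hebbian couplings are a sufficient statistic for local unsupervised learning in hetero-associative neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At extensive load, Hebbian networks trained on examples of quality $r$ are predicted to need about $r^{-2}$ examples per archetype with a teacher and about $r^{-4}$ without one. We prove that the second law follows from synaptic locality, whatever the plasticity rule. We let each synapse compute an arbitrary function of the entire activity history of the neurons it touches. We ask only that its final state have bounded precision and be stable under replacing a vanishing fraction of the examples. Stability is automatic if synapses occasionally miss an example. As $r\to0$, at every load, the coarsely rounded Hebbian matrix is an asymptotically sufficient statistic for all such rules, so none of them outperforms it under any read-out. We then derive an explicit ceiling on the retrieval quality of all these rules, and show that at small load Hebb's rule attains it with a polynomial-time read-out. For the Three-directional Associative Memory this gives an exact law of cooperation among layers. In the symmetric network the threshold for learning at small load $\gamma$ is $\gamma/(2r^4)$ examples per archetype.

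## 1 Introduction

Attractor networks store information through local operations: in the Hopfield model [3], each synapse is computed from the activities of two neurons. The same holds in Kosko's Bidirectional Associative Memory (BAM) [4] and in the Three-directional Associative Memory (TAM) [5], whose three layers store triplets of patterns.

These networks can also form archetypes that they have only seen through corrupted examples [6, 7]. Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi [1] developed this theory for the TAM. Their signal-to-noise analysis gives a threshold of order $r^{-2}$ examples per archetype under supervision, and of order $r^{-4}$ without supervision at high load. Their replica-symmetric equations also show that layers trained on data of different qualities acquire a common retrieval region, an effect they call *cooperativeness* [1, 2].

They motivate the unsupervised protocol by asserting that, without a teacher, one cannot do better than superpose the examples linearly. This assertion is the subject of the present paper. It fails for unrestricted learners, which can cluster the examples and then need only order $r^{-2}$ of them. The real question is whether a better *local* rule can close the gap. Such a rule could be nonlinear, depend on timing, use hidden internal variables, or consult a third neuron.

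Earlier optimality results for local plasticity concern the storage of given patterns. They optimize a signal-to-noise ratio or a capacity over additive rules [12, 13], or bound the memory curve of Markov synapses [14]. Optimal decoders are known for prescribed rules [15, 16], and they can gain from the correlations between synapses [15], so a bound on one synapse at a time does not settle our question. Recent work on learning from examples analyses or benchmarks particular rules [8–11]. We know of no earlier bound on the number of examples that holds for all read-outs and a general class of local rules.

We prove three results in the regime where the $r^{-4}$ law is formulated, namely fixed load and $r\to0$.

1. Given the rounded Hebbian matrix, any other stable local rule carries a negligible amount of further information per synapse (Theorem 1). Hebb's rule is therefore optimal at every load.
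2. The Mattis magnetizations obtainable from any such rule, by any read-out, are bounded by the solution of explicit self-consistency equations (Theorem 2).
3. At small load, Hebb's rule attains this bound (Theorem 3).

The method is a change of dataset. We couple the examples with thermal samples of a high-temperature TAM that stores the archetypes, in such a way that almost all synapses end in the same state. Thermal samples form an exponential family whose sufficient statistic is the Hebbian matrix, as in the teacher–student setting of [26]. This coupling is the main new ingredient. The rank-one Gaussian problem to which we finally reduce is well understood [17, 18], and its equations are not new.

Section 2 defines the model and the class of rules. Section 3 states the theorems and derives the threshold for learning. Section 4 treats supervision, cooperativeness and the choice of layer sizes. The main proofs are in the appendices.

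## 2 Local Learning for Three-Directional Associative Memories

Consider $N$ binary neurons divided into layers of sizes $N_1,\dots,N_L$. Some pairs of layers are *connected*, and $\mathcal E$ is the set of pairs of distinct neurons whose layers are connected. In the TAM, $L=3$ and any two distinct layers are connected. The three theorems hold for every architecture of this kind, including the BAM and the Hopfield model (one layer connected to itself). In all formulas, neurons $i$ and $j$ belong to layers $a$ and $b$.

The archetypes $\xi^1,\dots,\xi^K\in\{\pm1\}^N$ have independent Rademacher entries, and $\xi$ is the $N\times K$ matrix they form. In the TAM each $\xi^\mu$ is a triplet of patterns. During training the neurons are clamped to $n=MK$ unlabelled examples,

$$X_i^t=\xi_i^{\ell_t}\chi_i^t,\qquad \chi_i^t\in\{\pm1\},\quad \mathbb E\chi_i^t=r_a,\qquad t=1,\dots,n. \tag{1}$$

The hidden labels $\ell_t$ are uniform on $\{1,\dots,K\}$, and all labels and noise variables are independent. Each archetype thus appears $M$ times on average, whereas in [1] it appears exactly $M$ times. Up to normalization, the unsupervised Hebbian couplings of [1] are

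$$J_{ij}=\frac1{\sqrt n}\sum_{t=1}^nX_i^tX_j^t,\qquad ij\in\mathcal E. \tag{2}$$

Put $r=\max_a r_a$. We first let $K\to\infty$ with $N_a/K\to\nu_a\in(0,\infty)$, so that the load is $\gamma=1/\nu_1$. We then take a sequence of datasets along which

$$r\to0,\qquad M\to\infty,\qquad Mr_a^2r_b^2\to s_{ab}\in[0,\infty)\quad\text{for connected }a,b. \tag{3}$$

Set $s_{ab}=0$ for layers that are not connected. For connected layers, $s_{ab}$ is the limit of $1/\rho_{ab}$, where $\rho_{ab}$ is the unsupervised dataset entropy of [1]. We write

$$\operatorname{Lim}=\limsup_{r\to0}\ \limsup_{K\to\infty}.$$

Entropy $H$ and mutual information $I$ are measured in nats.

**Definition 1.** A *local rule* consists of at most $DN^2$ synapses, where $D$ is a fixed constant. Synapse $e$ listens to a set $V_e$ of at most $D$ neurons, any two of which form a pair in $\mathcal E$. Its final state $S_e\in\{1,\dots,D\}$ is drawn, with independent randomness, from a probability vector

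$$F_e(X)=F_e\big((X_i^t)_{i\in V_e,\ t\le n}\big).$$

The functions $F_e$ are arbitrary and may depend on $e$ and on all parameters. We write $S=(S_e)$.

In the TAM, a synapse may therefore listen to one neuron of each layer. Only its final state has bounded precision. During training its memory and computing power are unlimited.

**Definition 2.** Obtain $X^{[\delta]}$ by replacing each example, independently with probability $\delta$, by a fresh example from the same source. A local rule is *stable* if

$$\operatorname{Lim}\frac1{N^2}\sum_e\mathbb E\,\big|F_e(X)-F_e(X^{[r]})\big|^2=0. \tag{4}$$

This is a weak form of noise stability in the sense of [24]. It excludes rules, such as an exact parity of the whole history, that are scrambled by changing a vanishing fraction of the examples.

**Proposition 1.** *The following local rules are stable.*

1. *Any rule whatsoever, if each synapse misses each example independently with probability $\varepsilon$, where $r/\varepsilon\to0$.*
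2. *Any rule in which $F_e$ is a uniformly Lipschitz function of boundedly many sums $\sum_tg_{e,t}(X^t_{V_e})$ with $\sum_t\|g_{e,t}\|_\infty^2\le1$.*
3. *The clipped rule $S_{ij}=\operatorname{sign}J_{ij}$.*

Fix $\kappa$ with $1/\kappa\in\mathbb N$. To *round* a real number, clip it to $[-1/\kappa,1/\kappa]$ and move it at random, without bias, to one of the two adjacent points of $\kappa\mathbb Z$. Let $\hat J$ be the entrywise rounding of $J$. By Proposition 1, $\hat J$ is itself a stable local rule.

Without labels the archetypes are defined only up to a permutation, so retrieval needs a cue. Let $\mathcal C_\eta$ reveal each entry of $\xi$ independently with probability $\eta$. Given an observation $O$, a *read-out* is any map from $(O,\mathcal C_\eta)$ to configurations $\sigma^1,\dots,\sigma^K\in\{\pm1\}^N$. The best Mattis magnetization of layer $a$ is

$$m_a(O;\eta)=\sup_{\text{read-outs}}\frac1{KN_a}\sum_{\mu,\ i\in a}\mathbb E\,\xi_i^\mu\sigma_i^\mu=\frac1{KN_a}\sum_{\mu,\ i\in a}\mathbb E\,\big|\mathbb E[\xi_i^\mu\mid O,\mathcal C_\eta]\big|. \tag{5}$$

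It is nondecreasing in $\eta$. With $O=S$, the supremum covers every neural dynamics, temperature and choice of inter-layer strengths. It also covers any offline processing of the synapses, such as unlearning.

## 3 Theoretical Findings

### 3.1 Sufficiency of the Hebbian couplings

**Theorem 1.** *There is a constant $C$, depending only on $(\nu_a)$ and $(s_{ab})$, such that every stable local rule satisfies*

$$\operatorname{Lim}\frac1{N^2}\,I(\xi;S\mid\hat J)\le C\kappa. \tag{6}$$

*Consequently, for every layer $a$ and all $0\le\eta<\eta'\le1$,*

$$\operatorname{Lim}\big[m_a(S;\eta)-m_a(\hat J;\eta')\big]\le C\sqrt{\frac{\kappa}{\eta'-\eta}}. \tag{7}$$

The constant does not depend on the rule or on $D$. Hebbian synapses with $O(\log(1/\kappa))$ bits therefore match, up to these errors, synapses of any fixed complexity. No assumption is made on the load.

### 3.2 Self-consistency equations for the optimal rule

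Let $\psi(\lambda)=\mathbb E\tanh(\lambda+\sqrt\lambda\,z)$ with $z\sim\mathcal N(0,1)$. This function also equals $\mathbb E\tanh^2(\lambda+\sqrt\lambda z)$. It is continuous, increasing and strictly concave [20], with $\psi(0)=0$ and $\psi'(0)=1$. Consider the equations

$$q_a=\eta+(1-\eta)\,\psi(\lambda_a),\qquad \lambda_a=\sum_bs_{ab}\nu_bq_b, \tag{8}$$

which we abbreviate as $q=\Phi_\eta(q)$.

The map $\Phi_\eta$ is monotone on $[0,1]^L$. It therefore has a largest fixed point $q^*(\eta)$, which dominates every $q$ with $q\le\Phi_\eta(q)$. As $\eta'\downarrow\eta$, the vector $q^*(\eta')$ decreases to a fixed point of $\Phi_\eta$ that is at least $q^*(\eta)$. Hence $q^*$ is right-continuous. With $\lambda^*$ the corresponding value of $\lambda$, define

$$m_a^*(\eta)=\eta+(1-\eta)\operatorname{erf}\sqrt{\lambda_a^*(\eta)/2}. \tag{9}$$

**Theorem 2.** *At every load, every stable local rule satisfies, for all $\eta\in[0,1)$,*

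$$\operatorname{Lim}\,m_a(S;\eta)\le m_a^*(\eta),\qquad \operatorname{Lim}\frac{I(\xi;S)}{K^2}\le\frac14\sum_{a,b}\nu_a\nu_b\log(1+s_{ab}). \tag{10}$$

The second bound says that a local rule learns at most $\frac12\log(1+1/\rho_{ab})$ nats per connected pair of neurons.

The first bound is attained by a TAP-type read-out. Put $q^0=\Phi_\eta(0)$ and $q^{k+1}=\Phi_\eta(q^k)$. Form the symmetric matrix with entries $\sqrt{s_{ab}/K}\,\hat J_{ij}$ on $\mathcal E$ and zero elsewhere. Clip its eigenvalues to $[-\Lambda,\Lambda]$, for a large constant $\Lambda$, and call the result $\hat B$. To recall $\xi^\mu$, start from $h^0=0$, $u^{-1}=0$ and iterate

$$u_i^k=\begin{cases}\xi_i^\mu&\text{if this entry is revealed},\\ \tanh h_i^k&\text{otherwise},\end{cases}\qquad h_i^{k+1}=(\hat Bu^k)_i-u_i^{k-1}\sum_bs_{ab}\nu_b(1-q_b^k). \tag{11}$$

After $k$ steps, output $\operatorname{sign}u^k$. This takes polynomial time and uses only the cue of the archetype being recalled.

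**Theorem 3.** *Let $\nu_a=\bar\nu_a/\gamma$ and $s_{ab}=\gamma\bar s_{ab}$, where $\bar\nu$ and $\bar s$ are fixed, $\bar\nu_1=1$, and no row of $\bar s$ vanishes. Then $m^*$ does not depend on $\gamma$. For every $\eta\in(0,1)$ and $\varepsilon>0$ there are $\Lambda$, $k$ and $\gamma_0>0$ with the following property. If $\gamma<\gamma_0$ and $\kappa\le\gamma^2$, the expected Mattis magnetizations $\bar m_a$ of the read-out (11) satisfy*

$$\operatorname{Lim}\,[m_a^*(\eta)-\bar m_a]\le\varepsilon\qquad\text{for every }a.$$

### 3.3 Thresholds for learning

For the TAM define

$$\tau_{ab}=s_{ab}\sqrt{\nu_a\nu_b}=\lim Mr_a^2r_b^2\,\frac{\sqrt{N_aN_b}}K\quad(a\neq b),\qquad \mathcal T=\tau_{12}^2+\tau_{13}^2+\tau_{23}^2+2\tau_{12}\tau_{13}\tau_{23}. \tag{12}$$

**Corollary 1.**

1. *If $\mathcal T\le1$, no stable local rule learns in any layer, at any load: $\lim_{\eta\downarrow0}\operatorname{Lim}m_a(S;\eta)=0$.*
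2. *If $\mathcal T>1$ and the three $\tau_{ab}$ are positive, then $m_a^*(0)>0$ in all three layers. From any cue $\eta>0$, however small, Hebb's rule reaches magnetizations at least $m_a^*(0)-\varepsilon$, once the load is small enough in terms of $\eta$ and $\varepsilon$.*

*Proof.* Let $\varrho$ be the largest eigenvalue of the matrix $\tau$, whose diagonal is zero. Its trace vanishes and its determinant is nonnegative, so its other eigenvalues are nonpositive. Since $\det(I-\tau)=1-\mathcal T$, we have $\varrho>1$ exactly when $\mathcal T>1$.

Take $\eta=0$ and suppose $q^*\ne0$. Since $\psi(\lambda)<\lambda$ for $\lambda>0$,

$$\sum_a\nu_a(q_a^*)^2<\sum_a\nu_aq_a^*\lambda_a^*\le\varrho\sum_a\nu_a(q_a^*)^2,$$

so $\varrho>1$. Part 1 now follows from Theorem 2 and right-continuity.

If $\varrho>1$, let $y>0$ be the Perron eigenvector of $(s_{ab}\nu_b)$. Since $\psi'(0)=1$, we have $\delta y\le\Phi_0(\delta y)$ for small $\delta>0$. Hence $q^*(0)\ge\delta y$. Part 2 follows from Theorem 3 and $m_a^*(\eta)\ge m_a^*(0)$. ∎

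In the symmetric TAM, $\tau_{ab}=Mr^4/\gamma$, and the threshold is

$$M_\times=\frac{\gamma}{2r^4}. \tag{13}$$

The signal-to-noise estimate of [1] behaves as $\gamma/((2-\gamma)r^4)$ for small $r$. It was derived for one rule, one update and a conventional tolerance level. At small load it coincides with the exact limit of all stable local learning.

## 4 Applications

### 4.1 The value of a teacher

Take equal qualities and $r^{-2}\ll M\ll r^{-4}$. The data then determine the archetypes almost perfectly. Indeed, the overlap of two examples has mean $r^2$ if their labels agree and $0$ otherwise. By Hoeffding's inequality and a union bound, thresholding at $r^2/2$ recovers all the classes with probability tending to one. A majority vote within each class then errs on a vanishing fraction of the entries. According to [1], the supervised Hebbian rule also succeeds in this range, at small load.

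Here $s_{ab}=0$, so Theorem 2 gives $\operatorname{Lim}m_a(S;\eta)\le\eta$. The synapses of a stable local unsupervised rule add nothing to the cue. The extra factor $r^{-2}$ is the cost of being both local and unsupervised.

A few labelled examples do not help. If the read-out also receives $M'$ fresh labelled examples of each archetype, it gains at most $M'r^2NK$ nats. By (19) below, the magnetization bound in (10) is unchanged whenever $M'r^2\to0$. The case $M'=1$ includes the task, considered in [1], of reconstructing a triplet from a test example.

### 4.2 Cooperative behaviour and choice of the architecture

Corollary 1 is an exact form of cooperativeness. The three layers start to learn together, at $\mathcal T=1$, although their magnetizations differ. A single pair of layers needs $\tau_{ab}>1$, while three layers with equal $\tau_{ab}$ need only $\tau_{ab}>1/2$. Three layers can therefore learn from data on which any two of them would fail, under every stable local rule.

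In [1, 2], cooperation is described as a redistribution in which the better layer gives up part of its retrieval region. Under the optimal small-load read-out, a poorly trained layer never harms the others. The map $\Phi_\eta$ is nondecreasing in every $s_{ab}$ and $\nu_b$, so adding or enlarging a layer, or improving its data, can only raise each $m_a^*$.

If the total number of neurons is fixed, a third layer has a cost. The next result says when it is worth paying.

**Corollary 2.** *Fix $\sum_a\nu_a$, assume $s_{12}\ge s_{13},s_{23}>0$, and choose the layer sizes to maximize $\varrho$, that is, to minimize the threshold for learning. Three layers strictly outperform the best two-layer network if and only if $s_{13}+s_{23}>s_{12}$. When the qualities tend to zero in fixed ratios, this condition is the triangle inequality*

$$r_3^{-2}<r_1^{-2}+r_2^{-2}.$$

*For equal qualities the symmetric TAM is optimal.*

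*Proof.* Write $\varrho=\max\sum_{a,b}s_{ab}z_az_b$, where $z_a=\sqrt{\nu_a}\,y_a$ and $y\ge0$ is a unit vector. We have $(\sum z_a)^2\le\sum\nu_a$, with equality when $y\propto\sqrt\nu$. So the optimal $\varrho$ is $\sum\nu_a$ times the maximum of $\sum s_{ab}z_az_b$ over the simplex, and it is attained at $\nu\propto z$.

The best two-layer point is $(\frac12,\frac12,0)$. If $s_{13}+s_{23}>s_{12}$, the derivative there in the direction $(-\frac12,-\frac12,1)$ is positive. Otherwise choose $p$ with $ps_{12}\ge s_{23}$ and $(1-p)s_{12}\ge s_{13}$. Replacing $z$ by $(z_1+pz_3,\ z_2+(1-p)z_3,\ 0)$ then does not decrease the form. For equal qualities the form is proportional to $1-\sum z_a^2$. ∎

## 5 Conclusions and Future Outlooks

For very noisy unlabelled data, linear superposition of the examples is asymptotically optimal among stable local rules. The $r^{-4}$ law holds for the whole class, and the cooperation of three layers is governed by the single number $\mathcal T$.

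Some hypotheses cannot be dropped. Synapses of unbounded precision could record the dataset, and a nonlocal learner could cluster it. Rules driven by recurrent activity during training are outside Definition 1.

Two questions remain open. We do not know whether stability is necessary for perfectly reliable synapses. Also, at a fixed positive load we prove that Hebb's rule is optimal but do not compute its performance exactly. Lemma B.2 links that computation to extensive-rank matrix factorization [25].

## A Proof of Sufficiency

Constants $C$ never depend on $K$, $r$ or $M$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a set $V$ of neurons, $x_V=\prod_{i\in V}x_i$.

### A.1 The network at high temperature

**Lemma A.1.** *Let $c$ be symmetric, with zero diagonal and $\|c\|\le\beta\le1/4$. Let $x\in\{\pm1\}^N$ have law $P_c(x)\propto\exp(\frac12x^\top cx)$, and put $\Sigma=\mathbb E\,xx^\top$.*

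1. $\|\Sigma-I-c\|_F^2\le C\beta^4N$.
2. *Odd moments vanish, and $\sum_{|V|=k}(\mathbb Ex_V)^2\le C_kN^{k/2}$ for even $k$.*
3. *One can couple $x$ with a uniform $g\in\{\pm1\}^N$ so that $\mathbb P(x_i\ne g_i)\le\beta$ for every $i$.*

*Proof.* We start with the Hubbard–Stratonovich argument of [21]. Put $A=(c+\beta I)^{1/2}$, so that $\|A\|^2\le2\beta$, and tilt $P_c$ by a field $v$. The tilted law is a mixture of product measures with fields $Az+v$, where $z$ has density proportional to

$$\exp\Big(-\tfrac12|z|^2+\sum_i\log\cosh(Az+v)_i\Big).$$

This density is $(1-2\beta)$-strongly log-concave. The law of total variance and the Brascamp–Lieb inequality give

$$\operatorname{Var}\langle y,x\rangle\le|y|^2+\frac{2\beta}{1-2\beta}|y|^2\le2|y|^2$$

under every tilt. Since $P_c$ is even, it follows that $\|\Sigma\|\le2$ and $\mathbb Ee^{\langle v,x\rangle}\le e^{|v|^2}$.

Let $h=cx$. Each row of $c$ has norm at most $\beta$, so $\mathbb Eh_i^2\le2\beta^2$ and $\mathbb Eh_i^6\le C\beta^6$. For $j\neq i$,

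$$\Sigma_{ij}=\mathbb E[x_j\tanh h_i]=(c\Sigma)_{ij}+R_{ij},\qquad R_{ij}=\mathbb E[x_j(\tanh h_i-h_i)].$$

Row $i$ of $R$ has squared norm at most $\|\Sigma\|\,\mathbb E(\tanh h_i-h_i)^2\le C\beta^6$. Hence $\|\Sigma-I\|_F\le C\beta\sqrt N$. The matrix $\Sigma-I-c$ is the off-diagonal part of $c(\Sigma-I)+R$, which proves part 1.

For part 2, the sum is at most $\mathbb E\langle x,x'\rangle^k$, with $x'$ an independent copy of $x$. The sub-Gaussian bound gives the claim.

For part 3, generate $x_1,x_2,\dots$ in order, coupling each optimally with a fresh fair sign. The probability of disagreement at $i$ is $\frac12\mathbb E|\mathbb E[x_i\mid x_{<i}]|\le\frac12\mathbb E|h_i|\le\beta$. ∎

### A.2 The surrogate dataset

The moments of an example, given the archetypes, are

$$w_V=\mathbb E\Big[\prod_{i\in V}X_i^t\,\Big|\,\xi\Big]=\frac{r_V}K\sum_\mu\xi_V^\mu,$$

where $r_V$ is the product of the qualities of the neurons in $V$. For nonempty $V$,

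$$\mathbb Ew_V^2=r_V^2/K,\qquad\mathbb Ew_V^4\le3r_V^4/K^2. \tag{14}$$

For a suitable constant $C_0$, the event $\mathcal G=\{\|\xi\|\le C_0\sqrt K\}$ fails with exponentially small probability. Set $c_{ij}=w_{ij}\mathbf 1_{\mathcal G}$ on $\mathcal E$ and $c_{ij}=0$ elsewhere. Bounding $c$ block by block gives $\|c\|\le\beta:=C\max r_ar_b$, where the maximum is over connected layers. By (3),

$$\beta\le Cr^2,\qquad n\beta^2\le CK. \tag{15}$$

Given $\xi$, let $X^\circ$ consist of $n$ independent samples of $P_c$. These have mean zero, whereas a synapse can detect the small means $w_i$ of the true examples. To correct this, obtain $X'$ by replacing each entry $X_i^{\circ t}$ by $\operatorname{sign}w_i$, independently with probability $|w_i|\le r$.

A true example can be generated from a uniform vector $g$ by replacing each $g_i$ with $\xi_i^{\ell_t}$ with probability $r_a$. Lemma A.1(3) therefore couples the three datasets, independently over $t$ given $\xi$, so that

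$$\mathbb P(X_i^t\ne X_i'^{\,t}\mid\xi)\le Cr. \tag{16}$$

Write $w_V^\circ$ and $w'_V$ for the conditional moments of $X^\circ$ and $X'$.

**Lemma A.2.** *Uniformly over the nonempty sets $V$ allowed in Definition 1,*

$$\limsup_{K\to\infty}n\,\mathbb E(w'_V-w_V)^2\le Cr^2.$$

*The same bound holds for $w^\circ_{ij}-w_{ij}$ when $ij\in\mathcal E$.*

*Proof.* The construction is invariant in law under permutations within layers, and the orbit of a $k$-set has size at least a constant times $N^k$. Lemma A.1 thus gives

$$\mathbb E(w_{ij}^\circ-c_{ij})^2\le C\beta^4/N,\qquad \mathbb E(w_W^\circ)^2\le C/N^2\quad\text{for }4\le|W|\le D.$$

The first bound, together with (15) and $n\mathbb P(\mathcal G^c)\to0$, proves the claim about $w^\circ_{ij}$.

By construction,

$$w'_V=\sum_{W\subseteq V,\ |W|\text{ even}}w_W^\circ\prod_{i\in W}(1-|w_i|)\prod_{i\in V\setminus W}w_i.$$

By (14), a product of two of the $w$'s has second moment $O(K^{-2})$. This is negligible even after multiplication by $n$. There are three cases.

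- If $|V|=1$, then $w'_V=w_V$.
- If $V=\{i,j\}$, then $|w'_{ij}-w_{ij}|\le|w^\circ_{ij}-w_{ij}|+(|w_i|+|w_j|)|w_{ij}|+|w_iw_j|$.
- If $|V|\ge3$, then $n\mathbb Ew_V^2=Mr_V^2\le Cr^2$. In $w'_V$, the terms with $W=\emptyset$ or $|W|\ge4$ are negligible. A term with $W=\{j,k\}$ is at most $|w^\circ_{jk}-w_{jk}|+|w_iw_{jk}|$ in absolute value, for any $i\in V\setminus W$. ∎

### A.3 What a stable synapse can distinguish

Let $\pi$ be a law on a finite set, let $U\sim\pi^{\otimes n}$, and let $F(U)$ be a probability vector. Write $F=\sum_{T\subseteq[n]}F_T$ for its orthogonal Efron–Stein decomposition. Resampling each coordinate with probability $\delta$ gives

$$\omega(\delta):=\mathbb E|F(U)-F(U^{[\delta]})|^2=2\sum_T\big(1-(1-\delta)^{|T|}\big)\,\mathbb E|F_T|^2. \tag{17}$$

Thus $\omega$ is concave, and $\omega(k\delta)\le k\omega(\delta)$ for $1\le k\le1/\delta$.

*Proof of Proposition 1.* Condition on $\xi$. In case 1, $F=\mathbb E_Af^A$, where $A$ is the set of examples seen and $f^A$ depends only on them. The component $f_T^A$ vanishes unless $T\subseteq A$. Cauchy–Schwarz gives

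$$\mathbb E|F_T|^2\le(1-\varepsilon)^{|T|}\,\mathbb E|f_T^A|^2.$$

Hence $\omega(r)\le2r\max_kk(1-\varepsilon)^k\le2r/\varepsilon$.

In case 2, resampling changes each sum by at most $2r$ in mean square. Case 3 follows from the same bound and the Berry–Esseen estimate $\mathbb P(|J_{ij}|\le y\mid\xi)\le Cy+o(1)$. ∎

**Lemma A.3.** *Let $(U_t,U'_t)_{t\le n}$ be independent identically distributed pairs with marginals $\pi$ and $\pi'$. Suppose $\min\pi\ge p_0>0$. Put $p=\mathbb P(U_t\ne U'_t)$ and $\Delta=\|\pi-\pi'\|_1$. For $1/n\le\delta\le1$,*

$$\mathbb E|F(U)-F(U')|^2\le C(p_0)\Big(\omega(\delta)+\frac p\delta+\Delta\sqrt{\frac n\delta}\Big).$$

*Proof.* The left side is at most $2$, so we may assume $p\le\delta$ and $\Delta\le p_0\delta$. Then $\pi^*=\pi+(\delta^{-1}-1)(\pi-\pi')$ is a probability law. Obtain $U''$ from $U'$ by replacing each coordinate, independently with probability $\delta$, by a sample of $\pi^*$. Then $U''\sim\pi^{\otimes n}$. We compare $F(U'')$ with both $F(U')$ and $F(U)$.

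The relative entropy of the law of $(U',U'')$ with respect to that of $(U,U^{[\delta]})$ is at most

$$n\big[\chi^2(\pi'\|\pi)+\delta\chi^2(\pi^*\|\pi)\big]\le\frac{2n\Delta^2}{p_0\delta}.$$

By Pinsker's inequality, $\mathbb E|F(U')-F(U'')|^2\le\omega(\delta)+C\Delta\sqrt{n/\delta}$.

Next let $Qf(x)=\mathbb E[f(U''_t)\mid U_t=x]$. Both marginals equal $\pi$, so $Q$ is a contraction of $L^2(\pi)$ that fixes constants and preserves mean-zero functions. Also $\mathbb P(U''_t\ne U_t\mid U_t=x)\le2\delta/p_0$, which gives $\|Q-I\|\le C\delta$.

Therefore $Q^{\otimes n}$ preserves each Efron–Stein subspace. On the subspace indexed by $T$,

$$\|I-Q^{\otimes n}\|\le\min(2,C\delta|T|)\le C'\big(1-(1-\delta)^{|T|}\big).$$

By (17), $\mathbb E|F(U)-F(U'')|^2=2\langle F,(I-Q^{\otimes n})F\rangle\le C'\omega(\delta)$. The triangle inequality completes the proof. ∎

### A.4 Proof of (6)

**Step 1: change of dataset.** Regard $(S,\hat J)$ as one stable local rule, enlarging $D$ if necessary. Given $\xi$, apply Lemma A.3 to the restrictions of $X$ and $X'$ to $V_e$, with $\delta=kr$ for a fixed $k\ge1$.

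For $r\le1/2$ we may take $p_0=4^{-D}$. By (16), $p\le Cr$. By Cauchy–Schwarz and Parseval, $\Delta^2\le\sum_{\emptyset\ne V\subseteq V_e}(w'_V-w_V)^2$. Lemma A.2 then gives

$$\limsup_{K\to\infty}\mathbb E\,\Delta\sqrt{n/\delta}\le C\sqrt r.$$

Using $\omega(kr)\le k\omega(r)$ and stability, we obtain

$$\operatorname{Lim}\frac1{N^2}\sum_e\mathbb E|F_e(X)-F_e(X')|^2\le\frac Ck.$$

Since $k$ is arbitrary, the limit is zero.

Let $(S',\hat J')$ be the result of training on $X'$. Given the datasets, couple each synapse optimally with its primed version, independently over synapses. The expected number of disagreements is $o(N^2)$, where from now on $o(\cdot)$ refers to $\operatorname{Lim}$.

Apply Fano's inequality to each synapse. It shows that each of $(S,\hat J)$ and $(S',\hat J')$ has conditional entropy $o(N^2)$ given the other, and likewise for $\hat J$ and $\hat J'$. Since $I(\xi;S\mid\hat J)=I(\xi;S,\hat J)-I(\xi;\hat J)$,

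$$I(\xi;S\mid\hat J)=I(\xi;S'\mid\hat J')+o(N^2).$$

**Step 2: sufficiency for thermal samples.** The vector $\mathbf w=(w_i)$ takes at most $(K+1)^N$ values. Put $\Theta=(\hat J',\mathbf w)$. The pair $(S',\hat J')$ is generated from $(X^\circ,\mathbf w)$ with independent randomness, so

$$I(\xi;S'\mid\hat J')\le N\log(K+1)+I(\xi;X^\circ\mid\Theta).$$

Draw $\tilde\xi$ from the conditional law of $\xi$ given $\Theta$, conditionally independently of $(\xi,X^\circ)$. Jensen's inequality gives

$$I(\xi;X^\circ\mid\Theta)\le\mathbb E\log\frac{\mathbb P(X^\circ\mid\xi,\Theta)}{\mathbb P(X^\circ\mid\tilde\xi,\Theta)}.$$

Let $J^\circ$ be the Hebbian matrix of $X^\circ$, and let inner products run over $\mathcal E$. With $\mathcal Z(\xi)$ the partition function of $P_{c(\xi)}$,

$$\mathbb P(X^\circ\mid\xi,\Theta)=e^{\sqrt n\langle c(\xi),J^\circ\rangle}\,\frac{\mathbb P(\hat J'\mid X^\circ,\mathbf w)}{\mathcal Z(\xi)^n\,\mathbb P(\hat J'\mid\xi)}.$$

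The numerator of the fraction is the same for $\xi$ and $\tilde\xi$. The pairs $(\xi,\Theta)$ and $(\tilde\xi,\Theta)$ have the same law. Hence the logarithms of the denominators cancel in expectation, and also $\mathbb E\langle c(\xi)-c(\tilde\xi),\hat J'\rangle=0$. By (15), $n\|c\|_F^2\le CN^2$. Therefore

$$I(\xi;X^\circ\mid\Theta)\le\sqrt n\,\mathbb E\langle c(\xi)-c(\tilde\xi),\,J^\circ-\hat J'\rangle\le CN\,\mathbb E\|J^\circ-\hat J'\|_F.$$

**Step 3: the rounding error.** Let $J'$ be the unrounded Hebbian matrix of $X'$. Given $\xi$, the difference $J^\circ_{ij}-J'_{ij}$ has variance at most $8r$ and mean $\sqrt n(w^\circ_{ij}-w'_{ij})$. By Lemma A.2 its mean square is $o(1)$.

If $\hat y$ is the rounding of a real number $y$, then for every $y_0$,

$$\mathbb E(\hat y-y)^2\le\kappa^2+2(y-y_0)^2+2\kappa^2y_0^4. \tag{18}$$

Indeed, the clipping error is at most $|y-y_0|+\kappa y_0^2$. Take $y=J'_{ij}$ and $y_0=J'_{ij}-\sqrt n(w'_{ij}-w_{ij})$. Given $\xi$, the variable $y_0$ equals $\sqrt n\,w_{ij}$ plus a normalized centred sum of bounded independent variables. So $\mathbb Ey_0^4\le C$ by (14). Hence

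$$\operatorname{Lim}\mathbb E(J^\circ_{ij}-\hat J'_{ij})^2\le C\kappa^2.$$

The constants that survive in Steps 2 and 3 depend only on $\nu$ and $s$. This proves (6). ∎

## B Large Dataset Limit and Upper Bounds

### B.1 From information to magnetization

The next lemma is a form of the pinning argument of [23].

**Lemma B.1.** *Let $x$ be a finite vector of spins and $O,O'$ two observations. Let $\mathcal C_\eta$ reveal each spin with probability $\eta$, independently of everything else. Then*

$$\int_0^1\sum_vI(x_v;O\mid O',\mathcal C_\eta)\,d\eta\le I(x;O\mid O').$$

*Proof.* The function $\phi(\eta)=I(x;O\mid O',\mathcal C_\eta)$ is a polynomial with $\phi(1)=0$. By the chain rule,

$$-\phi'(\eta)=\sum_vI(x_v;O\mid O',\mathcal C_\eta^{-v}),$$

where $\mathcal C_\eta^{-v}$ omits site $v$. The integrand in the statement is $1-\eta$ times this sum. ∎

Apply the lemma with $x=\xi$, and choose a point of $[\eta,\eta']$ at which the integrand is at most its average over that interval. By Pinsker's inequality, adding $O$ to $(O',\mathcal C)$ changes the posterior mean of $x_v$ by at most $\sqrt{2I(x_v;O\mid O',\mathcal C)}$ in $L^1$. With (5) and monotonicity in $\eta$, this gives

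$$m_a(O;\eta)\le m_a(O';\eta')+\sqrt{\frac{2I(\xi;O\mid O')}{(\eta'-\eta)KN_a}}. \tag{19}$$

Thus (7) follows from (6), and Theorem 1 is proved.

### B.2 Gaussian approximation of the couplings

**Lemma B.2.** *The data can be coupled with independent standard Gaussians $Z_{ij}$, independent of $\xi$, so that*

$$Y_{ij}=\sqrt{\frac{s_{ab}}K}\sum_\mu\xi_i^\mu\xi_j^\mu+Z_{ij},\qquad ij\in\mathcal E,$$

*satisfies $\operatorname{Lim}N^{-2}\,\mathbb E\|J-Y\|_F^2=0$.*

*Proof.* Generate $X$ from a uniform sign matrix $G$, independent of $\xi$, by the replacements described before (16). Put $W=GG^\top/\sqrt n$. Given $\xi$, the variables $X_i^tX_j^t-G_i^tG_j^t$ are independent over $t$, with mean $w_{ij}$ and second moment at most $8r$. Hence

$$\mathbb E(J_{ij}-\sqrt n\,w_{ij}-W_{ij})^2\le8r.$$

By (3), $\sqrt n\,w_{ij}$ differs from the signal term of $Y_{ij}$ by $o(1)$ in mean square. It remains to couple $W$ with $Z$. We use a martingale embedding, following the method of [22].

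Treat the neurons in order. At step $j$, let $d=j-1$ and let $A$ be the first $d$ rows of $G/\sqrt n$. Realize $G_j^t$ as the exit point from $[-1,1]$ of a fresh Brownian motion $b_t$, with exit time $\theta_t$. Put $\Pi_u=\operatorname{diag}(\mathbf 1_{u<\theta_t})$ and $p_u=\mathbb P(\theta_t>u)$. Then

$$(W_{ij})_{i<j}=\int_0^\infty A\Pi_u\,db(u)=\int_0^\infty(A\Pi_uA^\top)^{1/2}\,d\tilde b(u).$$

Here $\tilde b$ is a $d$-dimensional Brownian motion on an extension of the space, independent of the previous steps. Set $(Z_{ij})_{i<j}=\int\sqrt{p_u}\,d\tilde b(u)$. This vector is standard Gaussian, because $\int p_u\,du=\mathbb E\theta_t=1$.

Each entry of $A\Pi_uA^\top-p_uI$ has second moment at most $p_u/n$. Use Itô's isometry, apply $(\sqrt x-\sqrt p)^2\le|x-p|$ to the eigenvalues, and then use Cauchy–Schwarz. This gives

$$\sum_{i<j}\mathbb E(W_{ij}-Z_{ij})^2\le\int_0^\infty\sqrt d\,\sqrt{\frac{d^2p_u}n}\,du\le\frac{CN}{\sqrt M},$$

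since $p_u$ decays exponentially. Summing over $j$ proves the lemma. ∎

### B.3 A single archetype

**Lemma B.3.** *For $\eta\in[0,1)$, $\limsup_{K\to\infty}m_a(Y;\eta)\le m_a^*(\eta)$.*

The analogous statement for the mean-square error is in [17]. We give a cavity proof for our loss and cue.

*Proof.* Reveal all the archetypes except $x=\xi^\mu$. This can only help, and it leaves the observation $Y^\mu_{ij}=\sqrt{s_{ab}/K}\,x_ix_j+Z_{ij}$.

Fix a neuron $i$ in layer $a$. Let $\mathcal F$ be generated by the entries of $Y^\mu$ and of the cue that do not involve $i$. Row $i$ is $x_iv+Z_i$, where $v_j=\sqrt{s_{ab}/K}\,x_j$. Here $|v|\le C$, and $x_i$ is independent of $(\mathcal F,v)$. Let $\bar v$ and $\Gamma$ be the conditional mean and covariance of $v$ given $\mathcal F$.

Given $(\mathcal F,x_i)$, the $\chi^2$-divergence of the law of $x_i(v-\bar v)+Z_i$ from the standard Gaussian is

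$$\mathbb E\big[e^{\langle v-\bar v,\,v'-\bar v\rangle}\mid\mathcal F\big]-1\le C\|\Gamma\|_F^2,$$

where $v'$ is a conditionally independent copy of $v$. The inequality holds because the exponent is bounded and centred, with second moment $\|\Gamma\|_F^2$. So, up to total variation $C\|\Gamma\|_F$, row $i$ is a Gaussian channel for $x_i$ with signal-to-noise ratio $|\bar v|^2$.

Apply Lemma B.1 to the system without $i$, with $O=x_j$. Pinsker's inequality gives $\mathbb E\operatorname{Cov}(x_j,x_k\mid\mathcal F)^2\le2I(x_j;x_k\mid\mathcal F)$. Summing over $j$, we find

$$\int_0^1\mathbb E\|\Gamma\|_F^2\,d\eta\le C/K.$$

Hence there are $\eta_K\in[\eta,\eta+K^{-1/2}]$ at which $\mathbb E\|\Gamma\|_F\to0$ for all layers simultaneously. We work at these values.

Let $q_a$ and $m_a$ be the mean square and mean absolute value of the posterior mean of $x_i$. They are the suprema of $\mathbb E[2x_if-f^2]$ and $\mathbb E[x_if]$ over estimators $|f|\le1$, so both are Lipschitz in total variation. For a Gaussian channel with ratio $\lambda$ they equal $\psi(\lambda)$ and $\operatorname{erf}\sqrt{\lambda/2}$, which are increasing and concave.

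Since $\mathcal F$ contains less than the full observation, $\mathbb E|\bar v|^2\le\sum_bs_{ab}\nu_bq_b+o(1)$. Jensen's inequality now gives

$$q\le\Phi_\eta(q)+o(1),\qquad m_a\le\eta+(1-\eta)\operatorname{erf}\sqrt{\tfrac12\textstyle\sum_bs_{ab}\nu_bq_b}+o(1).$$

Every limit point of $q$ is therefore at most $q^*(\eta)$, and the claim follows. ∎

### B.4 Proof of Theorem 2

Let $\hat Y$ be the rounding of $Y$. The roundings of $y$ and $y'$ are within total variation $|y-y'|/\kappa$. By Lemma B.2 we can couple $\hat J$ and $\hat Y$ so that they differ in $o(N^2)$ entries on average. Fano's inequality and Theorem 1 give

$$I(\xi;S\mid\hat Y)\le I(\xi;S\mid\hat J)+H(\hat J\mid\hat Y)+H(\hat Y\mid\hat J)\le(C\kappa+o(1))N^2.$$

Since $\hat Y$ is a randomized function of $Y$, inequality (19) and Lemma B.3 yield

$$\operatorname{Lim}m_a(S;\eta)\le m_a^*(\eta')+C\sqrt{\frac\kappa{\eta'-\eta}}.$$

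Let $\kappa\to0$ and then $\eta'\downarrow\eta$. This proves the first bound in (10).

For the second, $I(\xi;S)\le I(\xi;Y)+I(\xi;S\mid\hat Y)$. The capacity bound for Gaussian channels gives $I(\xi;Y)\le\sum_{ij\in\mathcal E}\frac12\log(1+s_{ab})$. Let $\kappa\to0$. ∎

## C Analysis of the Read-out

We prove Theorem 3. In this appendix constants may depend on $\bar\nu$, $\bar s$ and the number $k$ of iterations, but not on $\gamma\le1$. Note that $s_{ab}/K\le C/N$.

Define symmetric matrices, supported on $\mathcal E$, by

$$B^0_{ij}=\sqrt{\frac{s_{ab}}K}Z_{ij},\qquad B^\mu_{ij}=B^0_{ij}+\frac{s_{ab}}K\xi_i^\mu\xi_j^\mu,\qquad R^\mu_{ij}=\frac{s_{ab}}K\sum_{\mu'\ne\mu}\xi_i^{\mu'}\xi_j^{\mu'}.$$

The sum $B=B^\mu+R^\mu$ has entries $\sqrt{s_{ab}/K}\,Y_{ij}$. Let $(u^{\mu,l},h^{\mu,l})$ be the iterates (11) with $B^\mu$ in place of $\hat B$. Let $\hat h^{\mu,l}$ be the actual iterates.

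**Step 1: the ideal iteration.** We use the state evolution theorem [19, Theorem 1], which allows site-dependent side information, in the form for spiked matrices with block-constant variances derived in [18]. For the iteration with $B^\mu$ it states the following. For fixed $l$, the empirical law over layer $a$ of $(h_i^{\mu,l+1},\xi_i^\mu,\text{cue}_i)$ converges in probability to the law of $(\alpha_ax+\varsigma_az,\ x,\ \text{cue})$. Here $z$ is an independent standard Gaussian, and

$$\alpha_a=\sum_bs_{ab}\nu_b\,\mathbb E[xu_b^l],\qquad\varsigma_a^2=\sum_bs_{ab}\nu_b\,\mathbb E[(u_b^l)^2],$$

with $u_b^l$ the limiting iterate in layer $b$. The theorem requires the memory coefficient to be $\sum_bs_{ab}\nu_b\,\mathbb E[\partial_hu_b^l]$.

By induction, $\mathbb E[xu_b^l]=\mathbb E[(u_b^l)^2]=q_b^l$ and $\mathbb E[\partial_hu_b^l]=1-q_b^l$. So (11) has the required coefficient, and

$$\alpha_a=\varsigma_a^2=\lambda_a^{l+1}:=\sum_bs_{ab}\nu_bq_b^l>0.$$

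The ideal output after $k$ steps thus has limiting magnetization $\eta+(1-\eta)\operatorname{erf}\sqrt{\lambda_a^k/2}$.

The sequence $q^l$ increases to a fixed point $q\le q^*$. Suppose $t=\min_aq_a/q_a^*<1$. Monotonicity and concavity give

$$q\ge\Phi_\eta(tq^*)\ge tq^*+(1-t)\eta\mathbf 1,$$

which contradicts the definition of $t$. Hence $q=q^*$. Fix $k$, independently of $\gamma$, so that the ideal magnetizations exceed $m_a^*(\eta)-\varepsilon/2$.

**Step 2: comparison with the actual iteration.** Standard norm bounds for Gaussian and Rademacher matrices give a constant $\Lambda$, independent of $\gamma$, such that $\|B^0\|,\|B\|\le\Lambda$ with probability tending to one. We may discard the complementary event.

Put $\Delta=\hat B-B$. Clipping eigenvalues is the Frobenius projection onto a convex set containing $B$. Lemma B.2, and (18) with $y=y_0=J_{ij}$, therefore give

$$\|\Delta\|\le2\Lambda,\qquad\operatorname{Lim}N^{-1}\mathbb E\|\Delta\|_F^2\le C\kappa^2. \tag{20}$$

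Since $\|\hat B\|\le\Lambda$ and $\tanh$ is Lipschitz, induction on (11) gives

$$|\hat h^{\mu,k}-h^{\mu,k}|\le C\sum_{l<k}\big(|R^\mu u^{\mu,l}|+|\Delta u^{\mu,l}|\big). \tag{21}$$

The matrix $R^\mu$ is independent of $u^{\mu,l}\in[-1,1]^N$. The entries in each of its rows are centred and uncorrelated, with variance at most $s_{ab}^2/K\le C\gamma/N$. Hence $\mathbb E|R^\mu u^{\mu,l}|^2\le C\gamma N$.

**Step 3: the dependent error.** The matrix $\Delta$ is not independent of the iterates, so we average over $\mu$.

Write $\xi_i^\mu=\operatorname{sign}g_i^\mu$ with independent standard Gaussians $g_i^\mu$, and let $\tilde\xi_i^\mu$ be $g_i^\mu/\gamma$ clipped to $[-1,1]$. Fix $l<k$. Define $\tilde u^\mu$ like $u^{\mu,l}$, using $\tilde\xi^\mu$ both in $B^\mu$ and at the revealed sites.

When $\|B^0\|\le\Lambda$, the ideal iterate is an odd, $C$-Lipschitz function of the pattern on $[-1,1]^N$. This has two consequences.

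- We have $\mathbb E|u^{\mu,l}-\tilde u^\mu|^2\le C\gamma N$.
- Given $Z$ and the revealed positions, the vectors $\tilde u^\mu$ are independent and centred. By the Gaussian Poincaré inequality, their covariances are at most $C\gamma^{-2}I$.

Let $\tilde U$ be the matrix with columns $\tilde u^\mu$. The second fact gives

$$\mathbb E\|\tilde U^\top\tilde U\|_F^2\le KN^2+C\gamma^{-2}K^2N\le C'\gamma^{-2}K^2N.$$

Moreover,

$$\sum_\mu|\Delta\tilde u^\mu|^2=\operatorname{tr}(\Delta^2\tilde U\tilde U^\top)\le2\Lambda\,\|\Delta\|_F\,\|\tilde U^\top\tilde U\|_F.$$

Combining these bounds with (20), Cauchy–Schwarz and the first fact, we obtain

$$\operatorname{Lim}\frac1{KN}\sum_\mu\mathbb E|\Delta u^{\mu,l}|^2\le C\Big(\gamma+\frac\kappa\gamma\Big)\le2C\gamma.$$

**Conclusion.** By (21), the mean square of $\hat h_i^{\mu,k}-h_i^{\mu,k}$, averaged over $i$ and $\mu$, is at most $C\gamma$ in the limit. The limiting law of $h_i^{\mu,k}$ has a bounded density that does not depend on $\gamma$.

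For every $y>0$, the expected fraction of sites where the two fields have different signs is therefore at most $C(y+\gamma/y^2)$ in the limit. Taking $y=\gamma^{1/3}$, the actual and ideal magnetizations differ by at most $C\gamma^{1/3}$. This is less than $\varepsilon/2$ for small $\gamma$, which proves Theorem 3. ∎
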